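# Minimax Estimation of Heterogeneous Treatment Effect Under High-dimensional Confounding and Skewed Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes in observational studies are often skewed and contain extreme values. Orthogonal Huber scores are designed for such data, but their guarantees under infinite variance rest on symmetry of the noise. We determine what any estimator can achieve without symmetry, when the noise has $1+\tau$ moments and may be contaminated. For generic first-stage estimators, the minimax rate contains a term that is absent from the product rule of double machine learning. As a result, for every $\tau<1$, the oracle rate is attainable only if the treatment model is itself known to oracle accuracy, even when the outcome regression is known exactly. For $k$-sparse nuisance coefficients with $p$ confounders and $d$ effect modifiers, we obtain the minimax rate without logarithmic gaps. The oracle threshold for $k\log p$ drops from $n^{1/2}$ at $\tau=1$ to $n^{2/(d+4)}$ at every $\tau<1$. For $\tau\le 2/(d^2+2d+2)$, the outcome model and the moment condition do not improve the rate at any sparsity level. Below the oracle threshold, we construct valid confidence sets that need no symmetry, outcome moments or outcome model.

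## 1 Introduction

Estimating how a treatment effect varies across patients usually requires adjustment for many confounders. The outcomes of interest, such as cognitive scores and medical costs, tend to have a long tail on one side only. A method for such data must therefore handle heterogeneity, confounding, and noise that is both heavy-tailed and skewed.

Double machine learning (Chernozhukov et al., 2018) and its forest version (Oprescu et al., 2019) address the first two difficulties. Their central guarantee is a product rule: first-stage errors $e_T$ and $e_Y$ in the treatment and outcome models add only $e_Te_Y$ to the oracle error. Balakrishnan et al. (2023), Jin and Syrgkanis (2024) and Jin et al. (2025) studied when this rule is optimal for generic first stages. Gu et al. (2026) and Hu and Simchi-Levi (2026) refined it by separating approximation error from estimation error. Sharp rates are also known under sparsity (Cai and Guo, 2017; Bradic et al., 2022) and smoothness (Kennedy et al., 2024). To our knowledge, none of these optimality results covers outcomes with infinite variance.

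A separate literature treats heavy tails. Sun et al. (2020) found optimal rates for estimating a regression vector under $1+\tau$ moments. Han et al. (2022) and Ma et al. (2025) developed Huber-based inference for asymmetric errors under stronger moment conditions, and Čížek and Čížková (2026) used symmetry in robust double machine learning. Closest to this paper, Qiu et al. (2026) proposed the Orthogonal Huber Random Forest. Their theory requires conditionally symmetric noise with $\tau>1/3$. They remark on the trade-off between symmetry and moments, and they leave valid inference open. It has not been clear whether this trade-off belongs to the Huber score or to the problem.

In this paper, we show that it belongs to the problem, and we quantify it. First, we find the minimax rate for generic first stages (Theorem 1). For a constant effect and no contamination, it is
$$n^{-1/2}+e_Te_Y+n^{-\tau/(1+\tau)}e_T^{(1-\tau)/(1+\tau)} .$$
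The last term does not involve $e_Y$, so no accuracy in the outcome model removes it. Second, we find the minimax rate in the sparse varying-coefficient model of Qiu et al. with the symmetry assumption removed (Theorem 2). This rate has up to four phases. Third, we give valid confidence sets below the resulting sparsity threshold (Theorem 3).

The upper bounds build on adaptive Huber regression (Sun et al., 2020) and on the balancing correction of Wang and Shah (2024). The lower bounds use two known devices: a confounder hidden in a random sparse direction (Cai and Guo, 2017), and a mean hidden in rare observations (Devroye et al., 2016). The new step is to place the hidden confounder inside noise that has conditional mean zero.

Section 2 describes the model and two estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

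## 2 Methods

### 2.1 Model setup and motivation

We observe $n$ independent copies of $(Y,T,X,W)$ satisfying
$$Y=\theta_0(X)T+U,\qquad U=\beta_0(X)^\top W+\epsilon,\qquad T=\ell_0(X)^\top W+\eta. \tag{1}$$
Here $T\in\mathbb R$ is the treatment, $X\in[0,1]^d$ contains the effect modifiers, and $W\in\mathbb R^p$ contains the confounders. The target is $\theta_*=\theta_0(x_0)$ at a fixed point $x_0$. We allow $d=0$, in which case $X\equiv x_0$ and the effect is constant. As in Qiu et al. (2026), $\epsilon$ and $\eta$ are conditionally independent given $(X,W)$.

Let $\phi_\delta(z)=\max\{-\delta,\min(z,\delta)\}$, and let $H_\delta(z)=\int_0^z\phi_\delta$ be the Huber loss. Conditional independence gives $\mathbb E\{\phi_\delta(\epsilon)\eta\mid X\}=0$ for every noise law, which is the identification principle of Robins et al. (1992). Replacing $\ell_0$ by an estimate $\widehat\ell$ changes this moment to
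$$\mathbb E\big[\,\mathbb E\{\phi_\delta(\epsilon)\mid X,W\}\,(\ell_0-\widehat\ell)^\top W\,\big|\,X\big]. \tag{2}$$
The inner expectation vanishes under symmetry. Otherwise it is a new nuisance function of size $\delta^{-\tau}$, which need not be sparse or smooth. One can shrink it by increasing $\delta$, at the price of variance $\delta^{1-\tau}$. One can also keep $\delta$ fixed and estimate (2) directly. These choices give our two estimators.

Let $\tau\in(0,1]$ be fixed, and let $\kappa$ denote the contamination level. Define
$$a=\frac1{d+2},\qquad \gamma=\frac{\tau}{1+(d+1)\tau},\qquad \Gamma(m)=m^{-\gamma}+\kappa^{\tau/(1+\tau)} .$$
Then $\gamma\le a$, with equality only at $\tau=1$. We call $n^{-a}$ the oracle rate. For sparsity $k$, put
$$K=k\log p,\qquad r=(K/n)^a .$$

Split the sample into folds $\mathcal D_1,\dots,\mathcal D_5$ of size $n_0=\lfloor n/5\rfloor$. For a bandwidth $h$, let
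$$I_h=I(\|X-x_0\|\le h),\qquad N=n_0h^d,\qquad \mathbb P_{j,h}f=\frac1N\sum_{i\in\mathcal D_j}I_{h,i}f_i ,$$
where $\|\cdot\|$ is the Euclidean norm. Below, $L$ is the constant in Assumption 1 and $\delta_0\ge1$ is a sufficiently large constant.

### 2.2 Huber score calibrated to the first-stage error

Given first-stage estimates $\widehat\ell$ and $\widehat\beta$, let $\widetilde T=T-\widehat\ell(X)^\top W$ and
$$\Psi_j(t)=\mathbb P_{j,h}\big[\phi_\delta\{Y-tT-\widehat\beta(X)^\top W\}\,\widetilde T\big].$$
This is the score of Qiu et al. (2026), written in terms of $(\beta,\ell)$. If $\widehat\ell$ has error $e_T\ge n^{-a}$, set
$$u=\Gamma(ne_T^{d+2}),\qquad h=e_Tu,\qquad \delta=\delta_0(2/u)^{1/\tau}, \tag{3}$$
and let $\widehat\theta_{\rm H}$ minimize $|\Psi_2(t)|$ over $[-L,L]$.

### 2.3 Estimating sparse nuisance parameters

For a response $Y^\dagger$, regressors $V$ and an accuracy level $u$, define
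$$\widehat b\in\arg\min_b\ \Big\{\mathbb P_{1,u}H_{u^{-1/\tau}}(Y^\dagger-b^\top V)+\lambda\|b\|_1\Big\},\qquad \lambda=Au/\sqrt k, \tag{4}$$
where $A$ is a sufficiently large constant. We use (4) twice.

- For $\widehat\ell$, take $(Y^\dagger,V)=(T,W)$ and $u=r$, with $\tau$ replaced by $1$.
- For $\widehat\beta$, take $Y^\dagger=Y$, $V=(T,W^\top)^\top$ and $u=\Gamma(n/K)$, and keep the coefficients of $W$.

In the sparse model, $\widehat\theta_{\rm H}$ uses these estimates and $e_T=r$. When $\kappa=0$, (3) then gives $\delta\asymp K^{1/\{1+(d+1)\tau\}}$, which does not depend on the sample size.

### 2.4 Balancing-based correction

The second estimator uses $\widehat\ell$ from (4), $\widehat\beta=0$ and $\delta=\delta_0$.

**Step 1: Pilot estimate.** Let $\widetilde\theta$ minimize $|\Psi_2(t)|$ over $[-L,L]$, and put $\widetilde\phi=\phi_{\delta_0}(Y-\widetilde\theta T)$.

**Step 2: Weights.** Choose $(\omega_i)_{i\in\mathcal D_4}$ by solving the linear program
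$$\min_{\max_i|\omega_i|\le\delta_0}\ \big\|\mathbb P_{4,h}(\omega W)-\mathbb P_{3,h}(\widetilde\phi W)\big\|_\infty , \tag{5}$$
with a fixed rule for ties. The weights use no treatments or outcomes from $\mathcal D_4$.

**Step 3: Corrected score.** Put $\widehat B=\mathbb P_{4,h}(\omega\widetilde T)$, and let $\widehat\theta_{\rm B}$ minimize $|\Psi_5(t)-\widehat B|$ over $[-L,L]$. The associated confidence set is
$$\mathcal C=\{t\in[-L,L]:|\Psi_5(t)-\widehat B|\le z_{\alpha/2}\widehat\sigma\},\qquad N\widehat\sigma^2=\mathbb P_{5,h}(\widetilde\phi^2\widetilde T^2)+\mathbb P_{4,h}(\omega^2\widetilde T^2),$$
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

## 3 Theoretical Properties

Throughout, $d$ is fixed, $L$ is a sufficiently large fixed constant, and $\kappa=\kappa_n\to0$. The case $\kappa=0$ is included.

**Assumption 1.**

(i) $X$ has a density between $1/L$ and $L$. For every unit vector $v$, $\mathbb E[\exp\{(v^\top W)^2/L^2\}\mid X]\le2$ and $\mathbb E\{(v^\top W)^2\mid X\}\ge1/L$.

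(ii) $\mathbb E(\eta\mid X,W)=0$, $\mathbb E\{\exp(\eta^2/L^2)\mid X,W\}\le2$ and $\mathbb E(\eta^2\mid X)\ge1/L$.

(iii) $\theta_0$ and $\ell_0$ are $L$-Lipschitz and bounded by $L$ in norm.

(iv) $U=Y-\theta_0(X)T$ and $\eta$ are conditionally independent given $(X,W)$.

**Assumption 2.** The model for $U$ in (1) holds, and $\beta_0$ is $L$-Lipschitz and bounded by $L$ in norm. There is a variable $\epsilon^\circ$ such that
$$\mathbb P(\epsilon\ne\epsilon^\circ\mid X,W)\le\kappa,\qquad \mathbb E(\epsilon^\circ\mid X,W)=0,\qquad \mathbb E(M^2\mid X)\le L^2,$$
where $M=\mathbb E(|\epsilon^\circ|^{1+\tau}\mid X,W)$.

**Assumption 3 (generic first stage).** Nonrandom functions $\widehat\ell,\widehat\beta$ are given, with $\sup_x\|\widehat\ell(x)-\ell_0(x)\|\le e_T$ and $\sup_x\|\widehat\beta(x)-\beta_0(x)\|\le e_Y$. Here $n^{-a}\le e_T\to0$ and $0\le e_Y\le1$.

**Assumption 4 (sparsity).** For every $x$, $\ell_0(x)$ and $\beta_0(x)$ have at most $k\ge1$ nonzero entries. Moreover, $p\ge k^3$, $p\to\infty$ and $K/n\to0$.

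Assumption 2 lets the noise law, including its outliers, depend arbitrarily on $(X,W)$. Assumptions 3 and 4 are alternative descriptions of the nuisance functions. The first covers estimates trained on an independent sample, after conditioning on that sample.

All $O_p$ and $o_p$ statements are uniform over the class in question. We call $R_n$ a *lower rate* for a class if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_P\ P\big(|\widehat\theta-\theta_*|\ge cR_n\big)\ge1/4 .$$
It is the *minimax rate* if some estimator also has error $O_p(R_n)$.

**Theorem 1 (Generic first stage).** *Let*
$$R_n=e_Te_Y+e_T\,\Gamma(ne_T^{d+2}).$$

*(i) Under Assumptions 1–3, $\widehat\theta_{\rm H}-\theta_*=O_p(R_n)$.*

*(ii) If $\widehat\ell=\widehat\beta=0$ and $p\ge n^3$, then $R_n$ is a lower rate for the class defined by Assumptions 1–3.*

When $\kappa=0$, the second term equals $n^{-a}(ne_T^{d+2})^{a-\gamma}$. At $\tau=1$ this recovers the product rule. For every $\tau<1$, the oracle rate requires $e_T=O(n^{-a})$, even if $e_Y=0$. For example, $d=0$, $\tau=1/2$ and $e_T=e_Y=n^{-1/4}$ give the rate $n^{-5/12}$. Under symmetry, the inner expectation in (2) vanishes, and the same proof with $\delta=\delta_0$ and $h=n^{-a}$ gives $n^{-a}+e_Te_Y$. The loss is therefore caused by skewness.

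The same loss occurs in an almost randomized binary experiment with uniformly bounded conditional moments.

**Proposition 1 (Binary treatment).** *Let $(X,W)$ be uniform on $[0,1]^{d+1}$. Let $T\in\{-1,1\}$ satisfy $|\mathbb E(T\mid X,W)|\le e_T$, where $n^{-a}\le e_T\to0$. Let $Y=\theta_0(X)T+\epsilon$, with $\theta_0$ as in Assumption 1. Suppose that, given $(X,W)$, $\epsilon$ is independent of $T$, has mean zero, and has $(1+\tau)$-th absolute moment at most $L$. Then the minimax rate is $e_T(ne_T^{d+2})^{-\gamma}$.*

Sparsity allows an estimator to do better than Theorem 1. The next result determines by how much.

**Theorem 2 (Sparse confounding).** *Under Assumptions 1, 2 and 4, the minimax rate is*
$$R_n=n^{-a}+r\,\min\Big\{r^{2a},\ \Gamma\big(\min\{K,\ n/K\}\big)\Big\}. \tag{6}$$
*If the first entry of the outer minimum is smaller, the rate is attained by $\widehat\theta_{\rm B}$ with $h=n^{-a}+r^{1+2a}$. Otherwise it is attained by $\widehat\theta_{\rm H}$.*

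**Corollary 1 (Phase transitions).** *Let $\kappa=0$ and $\tau^*=2/(d^2+2d+2)$.*

*(i) If $\tau=1$, then $R_n\asymp n^{-a}+r^2$. The oracle rate is attainable if and only if $K=O(n^{1/2})$.*

*(ii) If $\tau<1$, the oracle rate is attainable if and only if $K=O(n^{2/(d+4)})$. This remains true if it is known that $\beta_0=0$ and that $W$ is standard normal and independent of $X$.*

*(iii) If $\tau\le\tau^*$, then $R_n\asymp n^{-a}+r^{1+2a}$ at every sparsity level.*

*(iv) If $\tau^*<\tau<1$, there are four phases, with $z=2a^2/(2a^2+\gamma)$:*

| Range of $K$ | Minimax rate | Estimator |
|---|---|---|
| $K\le n^{2/(d+4)}$ | $n^{-a}$ | $\widehat\theta_{\rm B}$ |
| $n^{2/(d+4)}\le K\le n^{z}$ | $r^{1+2a}$ | $\widehat\theta_{\rm B}$ |
| $n^{z}\le K\le n^{1/2}$ | $rK^{-\gamma}$ | $\widehat\theta_{\rm H}$ |
| $n^{1/2}\le K$ | $r(K/n)^{\gamma}$ | $\widehat\theta_{\rm H}$ |

For $d=0$, (6) reduces to $n^{-1/2}+K/n$ for every $\tau$ and $\kappa$. In the sparse model, skewed heavy tails therefore cost nothing for a constant effect, but they can cost a power of $n$ for a heterogeneous one.

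The last theorem drops Assumption 2. It requires only that, for a fixed function $\bar F$ decreasing to zero,
$$\mathbb P(|U|>y\mid X)\le\bar F(y)+\kappa\quad\text{for all }y>0. \tag{7}$$
Assumptions 1 and 2 imply (7) with $\bar F(y)=C/y$.

**Theorem 3 (Inference without an outcome model).** *Suppose Assumption 1 and (7) hold, and Assumption 4 holds for $\ell_0$.*

*(i) With $h=n^{-a}+r^{1+2a}$, we have $\widehat\theta_{\rm B}-\theta_*=O_p(h)$.*

*(ii) Suppose also that $K=o(n^{2/(d+4)})$ and $\mathbb E\{\min(U^2,1)\eta^2\mid X\}\ge1/L$. Choose $h$ with $nh^{d+2}\to0$ and $nh^d\ge\log p$. Then $\mathbb P(\theta_*\in\mathcal C)\to1-\alpha$ uniformly, and $\mathcal C$ has diameter $O_p\{(nh^d)^{-1/2}\}$.*

Part (i) and Corollary 1(iii) explain the role of $\tau^*$. For $\tau\le\tau^*$, a sparse outcome model with $1+\tau$ moments yields the same rate as no outcome model and no moments.

**Remark 1.** Each lower bound is proved against a null law with no confounding and with symmetric noise that is independent of $(X,W,T)$. Any interval with coverage at least $0.9$ over the class has length at least $cR_n$ under this null law, with probability at least $1/2$. Symmetry thus has to be assumed in order to shorten valid intervals; a preliminary test cannot replace the assumption.

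**Remark 2.** If Assumption 2 is strengthened to $M\le L$, the lower bounds in Theorems 1 and 2 hold up to a factor $\sqrt{\log n}$. All exponents are unchanged.

## 4 Discussion

We have determined the minimax cost of skewed heavy-tailed noise for treatment effect estimation under confounding. Truncating the outcome creates a nuisance function that the outcome model does not describe. When the variance is infinite, this function limits every estimator, including forest-based ones.

Several questions remain. Our tuning uses $L$ and either $k$ or $e_T$, and $\widehat\theta_{\rm H}$ also uses $\tau$ and $\kappa$. The upper bounds require outliers to be conditionally independent of the treatment. Finally, Theorem 2 lets the law of $(W,\epsilon)$ change quickly with $X$. The lower bound in the last phase uses this freedom for $W$, and the two middle phases use it for $\epsilon$. Smoothness of these laws in $X$ may allow faster rates.

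---

# Supplementary Material

Section S.1 treats the nuisance estimators. Sections S.2 and S.3 prove the upper and lower bounds, and Section S.4 contains two auxiliary lemmas.

Constants $c,C$ depend only on $L$, $d$, $\tau$ and $\bar F$. Write $\mathbb E_hf=h^{-d}\mathbb E(I_hf)$, holding estimates from earlier folds fixed. For $h\le1$ we have $\mathbb E_h1\asymp1$ and $\operatorname{Var}(\mathbb P_{j,h}f)\le\mathbb E_hf^2/N$.

## S.1 Results for the Nuisance Estimators

We use two elementary bounds. Since $|y-\phi_\delta(y)|\le|y|^{1+\tau}\delta^{-\tau}$ and $\phi_\delta(y)^2\le|y|^{1+\tau}\delta^{1-\tau}$, Assumptions 1 and 2 give
$$|\mathbb E\{\phi_\delta(\epsilon)\mid X,W,T\}|\le\bar M\delta^{-\tau},\qquad \mathbb E\{\phi_\delta(\epsilon)^2\mid X,W,T\}\le\bar M\delta^{1-\tau} \tag{S.1}$$
whenever $\kappa\le C\delta^{-1-\tau}$, where $\bar M=M+2C$.

Next, suppose that $f_1,\dots,f_{p+1}$ satisfy $\mathbb E_h|f_l|^q\le q!\,s^2b^{q-2}$ for all integers $q\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and a union bound give
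$$\max_l|(\mathbb P_{j,h}-\mathbb E_h)f_l|\le C\big(s\sqrt{\log p/N}+b\log p/N\big), \tag{S.2}$$
both in expectation and with probability $1-O(1/p)$.

**Theorem S.1.** *Under Assumption 1 and Assumption 4 for $\ell_0$, with probability tending to one,*
$$\|\widehat\ell-\ell_0(x_0)\|\le Cr,\qquad\|\widehat\ell-\ell_0(x_0)\|_1\le C\sqrt k\,r .$$
*Under Assumptions 1, 2 and 4, also $\|\widehat\beta-\beta_0(x_0)\|\le C\,\Gamma(n/K)$ with probability tending to one.*

*Proof.* We localize the usual Huber–Lasso argument. In both uses of (4), $Y^\dagger=b(X)^\top V+\epsilon^\dagger$, where $b$ is Lipschitz and $b_*=b(x_0)$ is $(k+1)$-sparse. Given $X$, the vector $V$ is sub-Gaussian, and its second moment matrix is at least $cI$. For $V=(T,W^\top)^\top$, the last claim follows from
$$\mathbb E\{(tT+v^\top W)^2\mid X\}\ge\{t^2+\|t\ell_0(X)+v\|^2\}/L .$$

For $\widehat\ell$, read $(\tau,\kappa)=(1,0)$, so that $u=\Gamma(n/K)\to0$ in both cases. Put $\delta=u^{-1/\tau}$ and $N=n_0u^d$. Since $1/\gamma=d+1+1/\tau$,
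$$K/N\le Cu/\delta,\qquad\kappa\le u/\delta=\delta^{-1-\tau}.$$
In particular, (S.1) holds for $\epsilon^\dagger$ given $(X,V)$.

**Step 1: The gradient.** Let $\xi=Y^\dagger-b_*^\top V=\epsilon^\dagger+\zeta$. On the window, $\zeta=\{b(X)-b_*\}^\top V$ is conditionally sub-Gaussian with scale $Cu$. For every unit vector $v$, (S.1) gives
$$|\mathbb E_u\{\phi_\delta(\xi)v^\top V\}|\le\mathbb E_u\{(\bar Mu+|\zeta|)|v^\top V|\}\le Cu .$$
Also, by (S.1) and the Cauchy–Schwarz inequality,
$$\mathbb E_u|\phi_\delta(\xi)V_l|^q\le2\delta^{q-2}\,\mathbb E_u\{(\bar Mu\delta+\zeta^2)|V_l|^q\}\le q!\,(Cu\delta)(C\delta)^{q-2}.$$
By (S.2), with probability tending to one,
$$\|(\mathbb P_{1,u}-\mathbb E_u)\phi_\delta(\xi)V\|_\infty\le Cu/\sqrt k\le\lambda/2 .$$

**Step 2: The cone condition.** Put $D=\widehat b-b_*$ and
$$\mathcal E(D)=\mathbb P_{1,u}\{H_\delta(\xi-D^\top V)-H_\delta(\xi)+\phi_\delta(\xi)D^\top V\}\ge0 .$$
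Optimality of $\widehat b$ and Step 1 imply
$$\mathcal E(D)\le Cu\|D\|+\tfrac\lambda2\|D\|_1+\lambda\big(2\sqrt{k+1}\,\|D\|-\|D\|_1\big).$$
Therefore
$$\mathcal E(D)\le Cu\|D\|,\qquad\|D\|_1\le C_1\sqrt k\,\|D\| . \tag{S.3}$$

**Step 3: Curvature.** For a unit vector $v$, $0<t\le1$ and $\delta\ge2$,
$$\mathcal E(tv)\ge\frac{t^2}2\Big[\mathbb P_{1,u}\min\{(v^\top V)^2,1\}-\mathbb P_{1,u}I(|\xi|>\delta/2)\Big].$$
The second average is $o_p(1)$. The first has mean at least $c$, by the Paley–Zygmund inequality. Symmetrization, contraction (Boucheron et al., 2013, Chapter 11) and (S.2) bound its expected maximal deviation over $\|v\|_1\le C_1\sqrt k$ by $C\sqrt{K/N}=o(1)$.

With probability tending to one, convexity now gives $\mathcal E(D)\ge c\min(\|D\|^2,\|D\|)$. Together with (S.3), this yields $\|D\|\le Cu$ and $\|D\|_1\le C\sqrt k\,u$. ∎

## S.2 Proofs of the Upper Bounds

**Proof of Theorem 1(i).** Put $D_T=(\ell_0-\widehat\ell)^\top W$ and $D_Y=(\beta_0-\widehat\beta)^\top W$. The summand of $\Psi_2(\theta_*)$ is
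$$\phi_\delta\big[\epsilon+D_Y+\{\theta_0(X)-\theta_*\}T\big]\,(\eta+D_T).$$
The choice (3) gives $\kappa\le u^{1+1/\tau}\le C\delta^{-1-\tau}$, so (S.1) applies.

Deleting $\{\theta_0(X)-\theta_*\}T$ changes the mean by at most $Ch$. After this deletion, the term involving $\eta$ has mean zero by Assumption 1(ii) and (iv). Moreover,
$$|\mathbb E\{\phi_\delta(\epsilon+D_Y)\mid X,W\}|\le|D_Y|+\bar M\delta^{-\tau}.$$
By (S.1) and the bounded fourth moments of $T$, $\eta$, $D_T$ and $D_Y$, the summand has second moment at most $C\delta^{1-\tau}$ given $X$. Hence
$$\mathbb E|\Psi_2(\theta_*)|\le C\big(h+e_Te_Y+e_T\delta^{-\tau}+\sqrt{\delta^{1-\tau}/N}\big).$$

Under (3), $e_T\delta^{-\tau}\le Ch$ and
$$\frac{\delta^{1-\tau}}{Nh^2}\le C\,\frac{u^{-1/\gamma}}{ne_T^{d+2}}\le C .$$
Thus $\Psi_2(\theta_*)=O_p(R_n)$ and $N^{-1/2}\le CR_n$. Since $|\Psi_2(\widehat\theta_{\rm H})|\le|\Psi_2(\theta_*)|$, Lemma S.1 completes the proof. ∎

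This argument and Lemma S.1 use only the second and fourth moments of $D_T$ and $D_Y$, and the fact that they are functions of $(X,W)$. They do not use linearity. Taking $\widetilde T=T$, $D_T=\mathbb E(T\mid X,W)$, $\eta=T-D_T$ and $D_Y=0$ proves the upper bound in Proposition 1.

**Proof of Theorem 3.** Write $\phi=\phi_{\delta_0}$ and $\Delta=\ell_0(x_0)-\widehat\ell$. Condition on $\mathcal D_1$, on the event of Theorem S.1. In Steps 1 and 2, assume that $N\ge c\log p$.

**Step 1: The uncorrected score.** We have $\widetilde T=\eta+\Delta^\top W+\zeta$, where $\zeta=\{\ell_0(X)-\ell_0(x_0)\}^\top W$ and $\mathbb E_h\zeta^2\le Ch^2$. Put $g=\mathbb E_h\{\phi(U)W\}$. Since $\phi$ is bounded and Lipschitz, the inequalities of Markov and Chebyshev give
$$\Psi_j(\theta_*)=\mathbb P_{j,h}\{\phi(U)\eta\}+\Delta^\top g+O_p(h+rN^{-1/2}),\qquad j=2,5. \tag{S.4}$$
Also $|\Delta^\top g|\le Cr$. Lemma S.1 therefore gives $\widetilde\theta-\theta_*=O_p(r+h+N^{-1/2})$.

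**Step 2: The correction.** Put $\widetilde g=\mathbb E_h(\widetilde\phi W)$. By the Cauchy–Schwarz inequality,
$$|\Delta^\top(\widetilde g-g)|\le Cr\,(|\widetilde\theta-\theta_*|+h).$$
By (S.2), both $\mathbb P_{3,h}(\widetilde\phi W)$ and $\mathbb P_{4,h}(\widetilde\phi W)$ are within $O_p(\sqrt{\log p/N})$ of $\widetilde g$ in maximum norm. The choice $\omega_i=\widetilde\phi_i$ is feasible in (5). The minimizer therefore also satisfies
$$\|\mathbb P_{4,h}(\omega W)-\widetilde g\|_\infty=O_p(\sqrt{\log p/N}).$$

Now use $\|\Delta\|_1\le C\sqrt k\,r$ and $\mathbb P_{4,h}|\omega\zeta|=O_p(h)$ to obtain
$$\widehat B=\mathbb P_{4,h}(\omega\eta)+\Delta^\top g+O_p\big(h+r^2+r\sqrt{K/N}\big).$$
Subtracting this from (S.4) gives
$$\Psi_5(\theta_*)-\widehat B=\mathcal S+O_p\big(h+r^2+r\sqrt{K/N}\big),\qquad \mathcal S=\mathbb P_{5,h}\{\phi(U)\eta\}-\mathbb P_{4,h}(\omega\eta). \tag{S.5}$$

Let $\mathcal G$ be generated by the first three folds and by $(X_i,W_i,U_i)$ in the last two. Given $\mathcal G$, the $\eta_i$ in $\mathcal S$ are independent, centered and uniformly sub-Gaussian. Their coefficients $\phi(U_i)$ and $\omega_i$ are fixed and bounded by $\delta_0$, and there are $O_p(N)$ terms. Hence $\mathcal S=O_p(N^{-1/2})$.

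**Step 3: Part (i).** The chosen bandwidth satisfies $N^{-1/2}\le Ch$ and
$$N\ge c\,nr^{d(1+2a)}=cKr^{-4a}.$$
Thus $N\ge c\log p$ and $r^2+r\sqrt{K/N}\le Cr^{1+2a}$. The right side of (S.5) is $O_p(h)$, and Lemma S.1 proves (i).

**Step 4: Part (ii).** For large $n$ we have $h\le n^{-a}$, so $N\le n^{2a}$. Consequently,
$$h\sqrt N\to0,\qquad r^2\sqrt N\le(K^2/n)^a\to0,\qquad r^2K=(K^{d+4}/n^2)^a\to0 .$$
The remainder in (S.5) is therefore $o_p(N^{-1/2})$.

Let $\sigma_\eta^2=\mathbb E(\eta^2\mid X,W)$. The conditional variance of $\sqrt N\mathcal S$ given $\mathcal G$ is
$$\mathcal V=\mathbb P_{5,h}\{\phi(U)^2\sigma_\eta^2\}+\mathbb P_{4,h}(\omega^2\sigma_\eta^2).$$
Its first term exceeds a positive constant with probability tending to one. The Berry–Esseen theorem, applied given $\mathcal G$, shows that $\sqrt{N/\mathcal V}\,\mathcal S$ is asymptotically standard normal.

By Markov's inequality, replacing $(\widetilde\phi,\widetilde T)$ by $(\phi(U),\eta)$ changes $N\widehat\sigma^2$ by $o_p(1)$. Chebyshev's inequality given $\mathcal G$ then yields $N\widehat\sigma^2=\mathcal V+o_p(1)$. This proves the coverage claim. Finally, $|\Psi_5(t)-\Psi_5(\theta_*)|=O_p(N^{-1/2})$ uniformly over $t\in\mathcal C$, so Lemma S.1 bounds the diameter. ∎

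**Proof of the upper bound in Theorem 2.** With $e_T=r$, (3) gives $h=r\Gamma(K)\le2r$. Also $r\le\Gamma(n/K)$. By Theorem S.1 and Lipschitz continuity, the two first-stage errors on this window are at most $Cr$ and $C\Gamma(n/K)$, with probability tending to one. The proof of Theorem 1(i), applied given $\mathcal D_1$, yields
$$\widehat\theta_{\rm H}-\theta_*=O_p\big[r\{\Gamma(K)+\Gamma(n/K)\}\big].$$
Combining this with Theorem 3(i) proves the upper bound (6). ∎

## S.3 Proofs of the Lower Bounds

We use Le Cam's argument. Suppose that $\theta_*=0$ under $Q$, that $\theta_*=h$ under each $P_v$, and that a mixture of the $P_v^n$ is within total variation distance $1/4$ of $Q^n$. Then every estimator errs by at least $h/2$ with probability at least $3/8$ under one of these laws. Also, an interval with coverage $0.9$ contains both $0$ and $h$ with $Q$-probability at least $0.55$. This will give Remark 1.

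**Proof of Theorem 1(ii) and of the lower bound in Theorem 2.**

**Step 1: A common design.** Fix $\rho,\mu\in(0,1/8]$ and put
$$h=\rho\mu/8,\qquad\pi=\mu^{1+1/\tau}\le\mu^2,\qquad\sigma_0=1,\qquad\sigma_1=8\mu/\pi .$$
Let $\Lambda_t=(t-\|X-x_0\|)_+$. On $\{I_h=1\}$ we have $\Lambda_\rho\ge\rho/2$ and $\Lambda_\mu\ge\mu/2$.

Take the following variables to be independent: $X$ uniform, $S\sim\operatorname{Bernoulli}(\pi)$, standard normal vectors $G_1,G_2\in\mathbb R^{\lfloor p/2\rfloor}$, and standard normal scalars $\xi_1,\xi_2$. For a function $\varrho(X)\in[0,1/2]$ specified below, set
$$W=\big(G_1,\ \varrho G_1+\sqrt{1-\varrho^2}\,G_2\big).$$
If $p$ is odd, append an independent standard normal coordinate.

Under $Q$, let $T=\xi_1$ and $Y=\sigma_S\xi_2$, so that $\theta_0$, $\ell_0$ and $\beta_0$ vanish.

For a $k$-sparse unit vector $v$, put $Z_j=v^\top G_j$. Under $P_v$, let $\theta_0=\Lambda_h$ and $\ell_0=\Lambda_\rho\cdot(v,0)$, and let
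$$T=\Lambda_\rho Z_1+\sqrt{1-\Lambda_\rho^2}\,\xi_1,\qquad Y=F+s\,\xi_2 .$$
Here $F$ will be linear in $(Z_1,Z_2,T)$ given $(X,S)$, with conditional standard deviation at most $\sigma_S/8$. We set $s^2=\sigma_S^2-\operatorname{Var}(F\mid X,S)$.

Given $(X,S)$, the vector $(Z_1,Z_2,T,Y/\sigma_S)$ is $\mathcal N(0,I)$ under $Q$ and $\mathcal N(0,I+\Omega)$ under $P_v$. The matrix $\Omega$ has zero diagonal and entries at most $1/8$ in absolute value. For such a matrix,
$$\chi^2\{\mathcal N(0,I+\Omega),\mathcal N(0,I)\}=\det(I-\Omega^2)^{-1/2}-1\le C\|\Omega\|_{\rm F}^2 .$$
We reveal $S$ to the statistician and apply Lemma S.2 with $\mathsf O=(X,S,T,Y)$. The two divergences in that lemma satisfy
$$\chi_1\le C\,\mathbb E\big\{\Lambda_\rho^2+\operatorname{Var}(F\mid X,S)/\sigma_S^2\big\},\qquad \chi_0\le C\,\mathbb E\big\{\operatorname{Cov}(F,T\mid X,S)^2/\sigma_S^2\big\}. \tag{S.6}$$

**Step 2: Three alternatives.** We use the convention $0/0=0$.

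*Construction I: confounding hidden in the noise.* Take $\varrho=0$ and $\beta_0=0$. With $f=\Lambda_h/\Lambda_\rho\le\mu I_h/4$, let
$$\epsilon=f\,(S/\pi-1)Z_1+s\xi_2,\qquad\text{so that}\qquad F=-f(Z_1-\Lambda_\rho T)+fSZ_1/\pi .$$
The variable $Z_1-\Lambda_\rho T$ is uncorrelated with $T$ and has variance at most one. Thus $F$ has the required standard deviation, and $\operatorname{Cov}(F,T\mid X,S)=\Lambda_hS/\pi$. In the bulk of the data, the effect is exactly cancelled. By (S.6),
$$\chi_1\le C(\rho^{d+2}+\rho^d\mu^{d+2}),\qquad\chi_0\le Ch^d\pi\rho^2\le C\rho^{d+2}\mu^{1/\gamma}. \tag{S.7}$$

*Construction II: an outcome coefficient hidden in the noise.* Take $\varrho=\Lambda_h/(\Lambda_\rho\Lambda_\mu)\le1/2$ and $\beta_0=-\Lambda_\mu\cdot(0,v)$. Let
$$\epsilon=(1-I_h)\Lambda_\mu(1-S/\pi)Z_2+s\xi_2 .$$
Put $Z'=\varrho Z_1+\sqrt{1-\varrho^2}\,Z_2$. Then
$$F=-\Lambda_\mu(Z'-\varrho\Lambda_\rho T)\ \text{ if }I_h=1,\qquad F=-\Lambda_\mu SZ_2/\pi\ \text{ if }I_h=0 .$$
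In both cases $F$ is uncorrelated with $T$. Its standard deviation is at most $\mu$ in the first case and $\Lambda_\mu S/\pi$ in the second. Hence
$$\chi_1\le C(\rho^{d+2}+\rho^d\mu^{d+2}+\mu^{1/\gamma}),\qquad\chi_0=0 . \tag{S.8}$$

*Construction III: contamination.* Suppose $\pi\le\kappa$. Use Construction I with $S$ set to zero under both $P_v$ and $Q$. Take the original noise of Construction I as $\epsilon^\circ$, so that $\mathbb P(\epsilon\neq\epsilon^\circ\mid X,W)\le\kappa$. Then $\chi_0=0$, and $\chi_1$ obeys (S.7).

**Step 3: Membership in the class.** In Constructions I and II, $\epsilon$ is a function of $(X,W,S,\xi_2)$, so it is conditionally independent of $\eta$. It has conditional mean zero because $\mathbb ES=\pi$. Furthermore,
$$|\epsilon|\le\mu(1+S/\pi)(|Z_1|+|Z_2|)+\sigma_S|\xi_2|,\qquad\pi(\mu/\pi)^{1+\tau}=1 . \tag{S.9}$$
It follows that $M\le C_0(1+Z_1^2+Z_2^2)$ for an absolute constant $C_0$. The same bound holds under $Q$ and for $\epsilon^\circ$ in Construction III.

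All coefficient functions are $1$-Lipschitz and bounded by one, and $\ell_0,\beta_0$ are $k$-sparse. The covariance of $W$ given $X$ has eigenvalues in $[1/2,3/2]$. Assumptions 1 and 2 therefore hold for large $L$.

**Step 4: Choice of parameters.** Let $c$ be a sufficiently small constant.

For Theorem 1(ii), take $k=n$ and $\rho=ce_T$. In Constructions I, II and III, take respectively
$$\mu=c\,(ne_T^{d+2})^{-\gamma},\qquad\mu=c\,e_Y,\qquad\mu=c\,\kappa^{\tau/(1+\tau)},$$
omitting any construction with $\mu=0$. Assumption 3 holds. By (S.7) and (S.8), $n\chi_0\le1/10$, and $n\chi_1\le Cn\le K/4$ for large $n$. Lemma S.2 applies, and the largest of the three values of $h$ is of order $R_n$.

For Theorem 2, take $\rho=cr$ and, respectively,
$$\mu=c\min\{r^{2a},K^{-\gamma}\},\qquad\mu=c\min\{r^{2a},(K/n)^\gamma\},\qquad\mu=c\min\{r^{2a},\kappa^{\tau/(1+\tau)}\}.$$
We have $nr^{d+2}=K$ and $(r^{2a})^{d+2}=r^2$. Hence (S.7) and (S.8) give $n\chi_1\le K/4$ and $n\chi_0\le1/10$. The largest value of $h$ is of the order of the second term of (6).

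For the first term of (6), let $T$, $\epsilon$ and the coordinates of $W$ be independent standard normal variables, independent of a uniform $X$. Compare $\theta_0=0$ with $\theta_0=\Lambda_h$, where $h=cn^{-a}$. The Kullback–Leibler divergence between the samples is at most $Cnh^{d+2}$, and Pinsker's inequality completes the proof. ∎

**Proof of Remark 2.** Keep $\pi$ unchanged and replace $\mu$ by $\mu/\sqrt{\log n}$ everywhere else. The bounds (S.7) and (S.8) remain valid with the original $\mu$. By (S.9), the conditional moment is now bounded by an absolute constant on $\{Z_1^2+Z_2^2\le9\log n\}$. Off this event, replace the noise by an independent standard normal variable. This changes the law of the sample by $o(1)$ in total variation, which the strict inequality in the proof of Lemma S.2 allows. ∎

**Proof of the lower bound in Proposition 1.** Put $\mu=c\,(ne_T^{d+2})^{-\gamma}$, $h=e_T\mu$, $\pi=\mu^{1+1/\tau}$ and $\theta_0=\Lambda_h$. Divide $[0,1]$ into $n^3$ equal cells, and attach an independent fair sign to each. Let $Z$ be the sign of the cell containing $W$, and let $\mathbb E(T\mid X,W)=e_TZ$.

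Let $q(y)=e^{-|y|}/2$ and $q_\pm(y)=q(y\pm\Lambda_h)$. Draw $S\sim\operatorname{Bernoulli}(\pi)$ independently. If $S=0$, give $\epsilon$ the conditional density
$$\frac{q_++q_-}2+Z\,\frac{q_+-q_-}{2e_T}.$$
This is nonnegative because $|q_+-q_-|\le\Lambda_h(q_++q_-)$, and its mean is $-Z\Lambda_h/e_T$. If $S=1$, let $\epsilon=(\mu/\pi)\varsigma+\xi$. Here $\xi\sim q$ is independent, and $\varsigma$ is a sign with conditional mean $(1-\pi)Z\Lambda_h/h$. Then $\epsilon$ has conditional mean zero and a bounded conditional $(1+\tau)$-th moment.

With probability at least $1-1/n$, no two observations share a cell. Up to this error in total variation, the mixture over the cell signs is the model in which each observation has its own independent $Z$. In that model, $T$ is a fair sign and $\mathbb E(Z\mid T)=e_TT$. Consequently, given $S=0$, the outcome $Y$ has density $q$ and is independent of $T$.

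Compare this model with the null law in which $\theta_0=0$ and $T,\varsigma$ are independent fair signs. Reveal $S$ and $S\varsigma$. The two laws differ only when $I_hS=1$. On that event, the mean of $\varsigma$ given $T$ and the shift of the Laplace variable are both at most $e_T$ in absolute value. The Kullback–Leibler divergence between the samples is therefore at most
$$Cnh^d\pi e_T^2=Cne_T^{d+2}\mu^{1/\gamma}=Cc^{1/\gamma}.$$
Pinsker's inequality completes the proof. ∎

**Proof of Corollary 1.** Note that $rK^{-\gamma}=n^{-a}K^{a-\gamma}$, and that $r^{1+2a}\le n^{-a}$ is equivalent to $K\le n^{2/(d+4)}$.

If $\tau=1$, the outer minimum in (6) lies between $r$ and $r+K^{-a}$, which gives (i). If $\tau<1$, then $K^{a-\gamma}\to\infty$. The lower rate $r\min\{r^{2a},K^{-\gamma}\}$ from Construction I, together with Theorem 3(i), then gives (ii). Finally, $r^{2a}=(K/n)^{2a^2}$, and $\gamma\le2a^2$ is equivalent to $\tau\le\tau^*$. Comparing $(K/n)^{2a^2}$ with $\max\{K^{-\gamma},(K/n)^\gamma\}$ gives (iii) and (iv). ∎

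## S.4 Auxiliary Lemmas

**Lemma S.1 (Inverting the score).** *Suppose Assumption 1 and (7) hold. Let $\widehat\ell,\widehat\beta$ be nonrandom, with $\|\widehat\ell-\ell_0\|=o(1)$ and $\|\widehat\beta\|\le2L$ on the window. There is a constant $\delta_0$ such that, for $\delta\ge\delta_0$ and large $n$,*
$$c\,|t-\theta_*|\le|\Psi_j(t)-\Psi_j(\theta_*)|+\mathcal R\qquad\text{for all }t\in[-L,L],$$
*where $\mathcal R$ does not depend on $t$ and $\mathbb E\mathcal R\le CN^{-1/2}$.*

*Proof.* Let $A_s=\{|Y-sT-\widehat\beta^\top W|\le\delta\}$ and $J_s=I(A_s)\,T\widetilde T$. Then
$$\Psi_j(t)-\Psi_j(\theta_*)=-\int_{\theta_*}^t\mathbb P_{j,h}J_s\,ds .$$
We have $\mathbb E(T\widetilde T\mid X)=\mathbb E(\eta^2\mid X)+o(1)$. For $|s|\le L$, (7) gives
$$\mathbb P(A_s^c\mid X)\le\bar F(\delta/2)+\kappa+C/\delta^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb E_hJ_s\ge c$ once $\delta_0$ and $n$ are large. Take $\mathcal R=\int_{-L}^L|(\mathbb P_{j,h}-\mathbb E_h)J_s|\,ds$. Its mean is at most $CN^{-1/2}$ because $\mathbb E_hJ_s^2\le C$. ∎

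The next lemma combines the second moment method with a Hermite correlation bound of the kind used by Diakonikolas et al. (2017).

**Lemma S.2 (Hiding a sparse direction).** *Under $Q$, let $G_1,G_2\in\mathbb R^{\lfloor p/2\rfloor}$ be independent standard normal vectors that are independent of $\mathsf O$. For unit vectors $v$, suppose that*
$$dP_v/dQ=\mathcal L(v^\top G_1,v^\top G_2,\mathsf O)$$
*for a single function $\mathcal L$. Let $\chi_1=\chi^2(P_v,Q)$, and let $\chi_0$ be the $\chi^2$ divergence between the two laws of $\mathsf O$. Suppose that $p\ge k^3$, $p\to\infty$, $n\chi_0\le1/10$ and $n\chi_1\le K/4$. Then, for large $n$, some mixture of the $P_v^n$ over $k$-sparse $v$ is within total variation distance $1/4$ of $Q^n$.*

*Proof.* Take $k$ disjoint blocks of $m=\lfloor p/(2k)\rfloor$ coordinates. Choose one coordinate uniformly from each block, and let $v$ equal $k^{-1/2}$ on the chosen coordinates and zero elsewhere. For two independent draws, $k\,v^\top v'\sim\operatorname{Binomial}(k,1/m)$.

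Write $\mathcal L_v=dP_v/dQ$. For fixed $\mathsf O$, expand $\mathcal L$ in Hermite polynomials of its first two arguments. The component of degree $j$ contributes its squared norm times $(v^\top v')^j$ to $\mathbb E_Q(\mathcal L_v\mathcal L_{v'}\mid\mathsf O)$. Since $0\le v^\top v'\le1$,
$$0\le\mathbb E_Q\mathcal L_v\mathcal L_{v'}\le\mathbb E_Q\{\mathbb E_Q(\mathcal L_v\mid\mathsf O)^2\}+v^\top v'\,\mathbb E_Q\operatorname{Var}_Q(\mathcal L_v\mid\mathsf O)\le1+\chi_0+v^\top v'\chi_1 .$$
The mixture $\bar P$ therefore satisfies
$$1+\chi^2(\bar P,Q^n)\le e^{n\chi_0}\,\mathbb Ee^{n\chi_1v^\top v'}\le\exp\Big(\frac1{10}+\frac km\,p^{1/4}\Big)\le\exp\Big(\frac1{10}+Cp^{-1/12}\Big).$$
Total variation distance is at most $\frac12\sqrt{\chi^2}$, which is less than $1/5$ for large $p$. ∎
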